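\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tr}{^{\mathrm T}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\begin{frontmatter}
\title{An $m$-th Root Law for the Persistent-Excitation Level of Random Periodic Inputs in Identification of MIMO Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Invariant-subspace identification of an $m$-input plant from one periodic experiment is consistent when the Khatri--Rao product of an amplitude matrix and a Vandermonde matrix has full row rank.
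For excitation of order $L$, random amplitudes on $mL$ spectral lines give full rank almost surely.
The effect of noise, however, is governed by the least singular value, called the excitation level.
This paper determines that level, up to polynomial factors, for every set of at least $mL$ lines.
For inputs with independent random coefficients of bounded density, the following hold with high probability:
1) the level is the $m$-th root of the level of order $mL$ of a flat single-input signal on the same lines, and no amplitudes of the same size improve on it by more than a polynomial factor;
2) the level is at least inverse polynomial at the shortest possible period $mL$, and also for the square block Hankel matrix of the shortest possible aperiodic record;
3) the same $m$-th root controls a finite-sample bound for errors-in-variables subspace identification, up to a constant of the plant.
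The polynomial factors depend on the period or record length, the confidence level and the bounds on densities and amplitudes.
The proof rests on a deterministic inequality that bounds the inverse of the Khatri--Rao matrix through the Hessian of its log-determinant.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Consistency theorems for black-box linear systems assume that the input is persistently exciting (PE), which is a rank condition \cite{Willems}.
Error bounds need a lower bound on the corresponding least singular value, the \emph{excitation level}, and they usually take it as a hypothesis \cite{Coulson,Berberich,Tsiamis}.
Special inputs, such as trains of pulses, can be analyzed by hand \cite{Alsalti}.
For random inputs, the available tools are of two kinds: \emph{concentration methods} and \emph{anti-concentration methods}.

Concentration methods show that the input Gram matrix is close to its mean \cite{KMR,Oymak}.
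For $m$ inputs and excitation of order $L$, these results use records longer than $mL$ by logarithmic factors.
They do not reach the critical size, where the matrix is square and the rank condition first becomes possible.

Anti-concentration methods do reach square or nearly square matrices.
They were developed for random block Krylov matrices, which have the same form as the PE matrix of a multi-sine \cite{PengVempala,Nie,Chen}.
The resulting bounds concern real spectra and lose a power of the eigenvalue spacing for each of the $L$ blocks, so they are exponentially small in $L$.
Clustered real spectra are treated through matrix polynomials in \cite{Shao} and through negative moments of the determinant in \cite{Cluster}.
Scalar Hankel and Toeplitz matrices are better understood \cite{Rump,Pan}.
Their least singular value equals their structured distance to singularity \cite{Rump}, which reduces the random case to a volume estimate in the manner of \cite{Demmel}.
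That argument uses a symmetry which multi-input Hankel matrices lack.

The starting point of this paper is the \textbf{discrete-cISSIM} of You, Huang and Zhang \cite{You}, which builds on \cite{Huang}.
It identifies a MIMO plant from noisy input and output samples of one periodic experiment, and it lets the user choose an arbitrary set of frequencies.
Its PE condition is $\operatorname{rank}(U\odot V_L)=mL$, where $U$ contains the amplitudes and $V_L$ is the Vandermonde matrix of the chosen lines, with $L$ rows.
This condition holds with probability one once there are enough lines.
To the best of the author's knowledge, the size of $\smin(U\odot V_L)$ near that threshold has remained undetermined for general $m$.
Even for periodic white noise, exponential decay in $L$ was not excluded, and such decay would force exponentially long experiments.

The answer given here is
\begin{equation}\label{eq_law}
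 \smin(U\odot V_L)\approx\smin(V_{mL})^{1/m}.
\end{equation}
The \textbf{main results} are listed below.
The probabilistic ones assume independent real coefficients with bounded densities, and $\approx$ hides factors polynomial in the period, the inverse failure probability and the bounds on densities and amplitudes.
\begin{itemize}
 \item Random amplitudes satisfy the lower bound in \eqref{eq_law} on every set of at least $mL$ lines, and all bounded amplitudes satisfy the upper bound (Theorem~\ref{thm_law}). The lower bound holds for arbitrary distinct nodes in the closed unit disc, with no separation assumption.
 \item Periodic noise of the minimal period $mL$ has an inverse-polynomial level. So does aperiodic noise of the minimal length $(m+1)L-1$ (Theorem~\ref{thm_hankel}).
 \item The factor $\smin(V_{mL})^{-2/m}$ gives a sufficient sample size for errors-in-variables identification, up to polynomial factors and a constant of the plant. The same factor is necessary to distinguish certain pairs of plants, whatever the amplitudes (Theorem~\ref{thm_sample}).
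\end{itemize}
All three come from one deterministic inequality (Theorem~\ref{thm_root}).
The exponents of the polynomial factors are explicit but have not been optimized.

Section~\ref{sec_problem} states the assumptions and the problems.
Section~\ref{sec_theory} develops the deterministic theory, and Section~\ref{sec_level} applies it to random inputs.
Section~\ref{sec_sample} treats identification, Section~\ref{sec_examples} works out examples, and Section~\ref{sec_conclusion} concludes.

\textbf{Notations}:
The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$.
The superscript ${}\tr$ denotes transposition without conjugation, and ${}^*$ the conjugate transpose.
If $X$ has no more rows than columns, $\smin(X)=\min_{|\xi|=1}|\xi^*X|$.
The $r$-th largest singular value is $\sigma_r(X)$.
The Khatri--Rao (column-wise Kronecker) product is $\odot$, and the adjugate is $\adj$.
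For a scalar or vector function, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are its root mean square and its maximum on the unit circle.
For a polynomial, $\|\cdot\|_2$ is also the Euclidean norm of the coefficients.
For a polynomial $f$ in several variables, $\nabla^2\log f$ has the entries $\partial_k\partial_lf/f-\partial_kf\,\partial_lf/f^2$.

\section{Problem Formulation}\label{sec_problem}
The plant is the errors-in-variables model of \cite{You}:
\begin{align*}
 x(k+1)&=Ax(k)+Bu(k)+\omega(k),\\
 y^{\rm m}(k)&=Cx(k)+Du(k)+\nu(k),\\
 u^{\rm m}(k)&=u(k)+\tau(k),
\end{align*}
with $x(k)\in\R^n$, $u(k)\in\R^m$ and $y^{\rm m}(k)\in\R^p$.
Its transfer matrix is $G(z)=C(zI-A)^{-1}B+D$.
An input of period $T\ge2$ is written as
\begin{equation}\label{eq_input}
 u(k)=\sum_{j=1}^q u_jz_j^k,\qquad u_j\in\C^m,
\end{equation}
where the \emph{nodes} $z_j$ are distinct $T$-th roots of unity.
Conjugate nodes carry conjugate amplitudes and are counted as two lines.
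Put
\[
 U=[u_1\ \cdots\ u_q],\qquad M=\max_j|u_j|,\qquad
 V_L=[z_j^{\,l}]_{0\le l<L,\ 1\le j\le q},\qquad K=U\odot V_L .
\]
Up to the ordering of coordinates, $KK^*$ is the average over one period of the outer products of the windows $(u(k),\dots,u(k+L-1))$.
Thus $\smin(K)$ is the usual excitation level of order $L$.
Likewise, $\smin(V_{mL})$ is the level of order $mL$ of a scalar input with unit amplitudes on the same lines.

The analysis of $K$ uses only the following two assumptions.

\begin{assumption}\label{as_nodes}
The nodes $z_1,\dots,z_q$ are fixed distinct points of the closed unit disc, and $q\ge mL$.
\end{assumption}

\begin{assumption}\label{as_random}
$\operatorname{vec}U=\operatorname{vec}U_0+Q\xi$, where $U_0\in\C^{m\times q}$ and the unitary matrix $Q\in\C^{mq\times mq}$ are fixed.
The coordinates of $\xi\in\R^{mq}$ are independent and have densities bounded by $\beta$.
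\end{assumption}

Assumption~\ref{as_random} covers real multi-sines with independent sine and cosine coefficients, for which $Q$ consists of blocks of size at most two.
It covers periodic noise with independent time samples, for which $q=T$, $Q$ is a Fourier matrix and $\xi$ lists the samples divided by $\sqrt T$.
Through $U_0$, it also covers random perturbations of any prescribed design.

The next two assumptions are needed only for identification.

\begin{assumption}\label{as_plant}
$A$ is Schur stable, the realization is minimal, and an integer $\bar n>n\ge1$ is known.
\end{assumption}

\begin{assumption}\label{as_data}
The input is \eqref{eq_input}, the plant is in steady state, and the number $N$ of samples is a multiple of $T$.
The noise part of $(u^{\rm m},y^{\rm m})$ is stationary, has mean zero and is independent of $U$.
Its spectral density is at most $\varsigma^2I$ for a known $\varsigma>0$, where unit white noise has density $I$.
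\end{assumption}

\begin{problem}[excitation level]\label{pr_level}
Determine $\smin(K)$ up to polynomial factors for all $q\ge mL$, and compare it with the best level that any amplitudes can achieve on the same lines.
\end{problem}

\begin{problem}[sample size]\label{pr_sample}
Determine how the choice of lines enters the number of samples needed for identification.
\end{problem}

\section{Tangential Interpolation Theory}\label{sec_theory}
This section is deterministic.
Throughout it, Assumption~\ref{as_nodes} holds with $q=s:=mL$, and the square matrix $K$ is invertible.
In particular, no $u_j$ is zero.

\subsection{Cardinal Polynomials}
Read the $j$-th row of $K^{-1}$ as the coefficients of a $\C^m$-valued polynomial $a_j$ of degree less than $L$.
Then
\begin{equation}\label{eq_cardinal}
 u_i\tr a_j(z_i)=\delta_{ij}.
\end{equation}
Since $K$ is invertible, a vector polynomial $b$ of degree less than $L$ is determined by the numbers $u_i\tr b(z_i)$.
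Apply this to a scalar polynomial $g$ times a constant vector.
The result is
\begin{equation}\label{eq_reproduce}
 \sum_{i=1}^s g(z_i)\,a_i(z)u_i\tr=g(z)I_m,\qquad \deg g<L .
\end{equation}
In the same way, the rows of $V_s^{-1}$ are the coefficients of the scalar Lagrange polynomials
\[
 \ell_j(z)=\frac{\Omega(z)}{(z-z_j)\,\Omega'(z_j)},\qquad \Omega(z)=\prod_{i=1}^s(z-z_i).
\]
To compare the two families, define for each $w$ that is not a node the $m\times m$ matrix
\begin{equation}\label{eq_phi}
 \Phi(z,w)=\sum_{i=1}^s\frac{z-z_i}{w-z_i}\,a_i(z)u_i\tr .
\end{equation}
This is a generating matrix of the interpolation problem, in the sense familiar from \cite{ABKW}, normalized at $w$.

\begin{lemma}\label{lem_phi}
If $w$ is not a node, then for every $z$, every $j$ and every scalar polynomial $f$ of degree less than $L$,
\begin{align}
 \det\Phi(z,w)&=\Omega(z)/\Omega(w),\label{eq_det}\\
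 \ell_j(w)\adj\Phi(z_j,w)&=a_j(w)u_j\tr,\label{eq_adj}\\
 f(w)\,\Phi(z_j,w)&=\sum_{i\ne j}\frac{z_j-z_i}{w-z_i}\,f(z_i)\,a_i(z_j)u_i\tr .\label{eq_exchange}
\end{align}
\end{lemma}

\begin{proof}
The matrix $\Phi(\cdot,w)$ has degree at most $L$.
By \eqref{eq_cardinal}, $u_i\tr\Phi(z_i,w)=0$ for every $i$, and by \eqref{eq_reproduce}, $\Phi(w,w)=I$.
Its determinant therefore has degree at most $s$, vanishes at the $s$ nodes and equals $1$ at $w$.
This proves \eqref{eq_det}.

Suppose that $z$ is not a node either.
The matrix polynomial $t\mapsto\Phi(t,w)\Phi(w,z)-\Phi(t,z)$ vanishes at $t=w$.
After division by $t-w$, it has degree less than $L$ and is annihilated by $u_i\tr$ at $t=z_i$ for all $i$.
Hence it is zero, and $t=z$ gives $\Phi(z,w)^{-1}=\Phi(w,z)$.
Together with \eqref{eq_det}, this yields
\[
 \adj\Phi(z,w)=\frac{\Omega(z)}{\Omega(w)}\sum_{i=1}^s\frac{w-z_i}{z-z_i}\,a_i(w)u_i\tr .
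\]
Letting $z\to z_j$ proves \eqref{eq_adj}.

Finally, $g(t)=(z_j-t)\,\dfrac{f(w)-f(t)}{w-t}$ is a polynomial of degree less than $L$ with $g(z_j)=0$.
For this $g$, identity \eqref{eq_reproduce} at $z=z_j$ is \eqref{eq_exchange}.
\end{proof}

\subsection{Root Inequality}
Define the symmetric products
\[
 h_{ij}=|a_j(z_i)|\,|a_i(z_j)| .
\]
They are useful because, unlike their two factors, they are derivatives of a single scalar function of the amplitudes.

\begin{lemma}\label{lem_hessian}
Regard $\det K$ as a polynomial in the entries of $U$.
The block of $\nabla^2\log\det K$ that belongs to $(u_i,u_j)$ is $-a_j(z_i)a_i(z_j)\tr$.
In particular, $h_{ij}\le\|\nabla^2\log\det K\|$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $E$ be the change in $K$ when $v$ is added to $u_i$, and $E'$ the change when $v'$ is added to $u_j$.
Only column $i$ of $K^{-1}E$ is nonzero, and its $k$-th entry is $v\tr a_k(z_i)$.
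The same holds for $E'$ with $j$ and $v'$.
Since $K$ is linear in $U$, the second derivative in these two directions is
\[
 -\operatorname{trace}(K^{-1}EK^{-1}E')=-\big(v\tr a_j(z_i)\big)\big(a_i(z_j)\tr v'\big).\qedhere
\]
\end{proof}

A bound on $h_{ij}$ seems to leave room for one factor to be exponentially large while the other is exponentially small.
The next theorem limits this imbalance to what the positions of the nodes dictate.

\begin{theorem}[root inequality]\label{thm_root}
Let $K$ be square and invertible.
For every $j$ and every $w$ that is not a node,
\begin{equation}\label{eq_root}
 |u_j|\,|a_j(w)|^m\le|\ell_j(w)|\Bigg(\sum_{i\ne j}\frac{|z_j-z_i|}{|w-z_i|}\,|u_i|\,h_{ij}\Bigg)^{m-1},
\end{equation}
where the last factor is read as $1$ if $m=1$.
\end{theorem}

\begin{proof}
Write $\Phi=\Phi(z_j,w)$, and let $S$ be the sum in \eqref{eq_root}.
Choose a unit vector $v$ with $v^*a_j(w)=|a_j(w)|$ and apply \eqref{eq_exchange} to $f=v^*a_j$.
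This gives
\[
 |a_j(w)|\,\|\Phi\|\le S .
\]
The norm of $\adj\Phi$ is the product of the $m-1$ largest singular values of $\Phi$.
Hence \eqref{eq_adj} gives
\[
 |u_j|\,|a_j(w)|\le|\ell_j(w)|\,\|\Phi\|^{m-1}.
\]
Multiply the second inequality by $|a_j(w)|^{m-1}$ and use the first.
\end{proof}

\begin{remark}
Inserting $a_j$ into \eqref{eq_exchange} was suggested by the Ward identities of current algebra \cite{KZ}, which express values away from marked points through variations at those points.
No result from that theory is used.
\end{remark}

\begin{corollary}\label{cor_square}
Let $K$ be square and invertible.
Put $\mu=\min_j|u_j|$, $h=\max_{i\ne j}h_{ij}$ (zero if $s=1$) and $\Lambda=\max\{1/\mu,\,2s^2Mh\}$.
Then
\begin{equation}\label{eq_upper}
 \|K^{-1}\|\le e\sqrt s\,\Lambda\,\|V_s^{-1}\|^{1/m}.
\end{equation}
If the nodes are at least $\Delta\in(0,2]$ apart, then also
\begin{equation}\label{eq_lower}
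 \|K^{-1}\|\ge\frac{\Delta}{4Ms^{5/2}}\,\|V_s^{-1}\|^{1/m}.
\end{equation}
\end{corollary}

\begin{proof}
On the circle $|w|=R:=1+1/s$, the sum in \eqref{eq_root} is at most $2s^2Mh$.
Thus $|a_j(w)|\le\Lambda|\ell_j(w)|^{1/m}$ there.
Average the square over this circle and use the identity of Parseval and the inequality of Jensen:
\[
 \|a_j\|_2^2\le\Lambda^2\big(R^{2s}\|\ell_j\|_2^2\big)^{1/m}\le e^2\Lambda^2\|V_s^{-1}\|^{2/m}.
\]
Summing over $j$ proves \eqref{eq_upper}.

For \eqref{eq_lower}, choose $j$ with $\|\ell_j\|_2\ge\|V_s^{-1}\|/\sqrt s$.
Bernstein's inequality gives $|\Omega'|\le s\|\Omega\|_\infty$ on the closed disc.
Since $\Omega(z_j)=0$, it follows that
\begin{equation}\label{eq_bernstein}
 \|\ell_j\|_2\le\|\ell_j\|_\infty\le s\|\Omega\|_\infty/|\Omega'(z_j)| .
\end{equation}
The polynomial $\Omega(t)/(t-z_j)$ has no zero in $|t-z_j|\le\Delta/2$.
By the minimum modulus principle, some $w$ with $|w-z_j|=\Delta/2$ satisfies $|\Omega(w)|\le(\Delta/2)|\Omega'(z_j)|\le|\Omega'(z_j)|$.
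Take $|z|=1$ with $|\Omega(z)|=\|\Omega\|_\infty$.
Then \eqref{eq_det} and \eqref{eq_bernstein} give
\[
 \|\Phi(z,w)\|\ge|\Omega(z)/\Omega(w)|^{1/m}\ge s^{-3/2}\|V_s^{-1}\|^{1/m}.
\]
On the other hand, the scalar coefficients in \eqref{eq_phi} have modulus at most $4/\Delta$, while $\|[a_1(z)\ \cdots\ a_s(z)]\|\le\sqrt L\,\|K^{-1}\|$ and $\|U\|\le\sqrt s\,M$.
Hence $\|\Phi(z,w)\|\le4sM\|K^{-1}\|/\Delta$.
\end{proof}

One consequence is a counterpart, for any number of inputs, of the structured distance theorem in \cite{Rump}.

\begin{corollary}\label{cor_distance}
Let $K$ be square and invertible.
Let $\rho$ be the least value of $\max_j|v_j|$ over the complex perturbations $u_j\mapsto u_j+v_j$ that make $K$ singular.
Then
\[
 \frac{\rho^2}{11\,s^{5/2}M}\,\smin(V_s)^{1/m}\le\smin(K)\le s\rho .
\]
\end{corollary}

\begin{proof}
A minimal perturbation changes $K$ by at most $\sqrt{sL}\,\rho$ in norm, which gives the upper bound.
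For $i\ne j$ and unit vectors $v,v'$, adding $tv$ to $u_i$ and $tv'$ to $u_j$ multiplies $\det K$ by $\det(I+tW)$, where
\[
 W=\begin{bmatrix}a_i(z_i)\tr v&a_i(z_j)\tr v'\\ a_j(z_i)\tr v&a_j(z_j)\tr v'\end{bmatrix}.
\]
This factor has no zero in $|t|<\rho$, so $|\det W|\le\rho^{-2}$.
Perturbing one column at a time shows that both diagonal entries have modulus at most $1/\rho$.
Hence $h\le2/\rho^2$.
Since $\rho\le\mu\le M$, we get $\Lambda\le4s^2M/\rho^2$, and \eqref{eq_upper} applies.
\end{proof}

\section{Persistent-excitation Level}\label{sec_level}
Two elementary lemmas turn the preceding theory into a solution of Problem~\ref{pr_level}.
The first bounds the Hessian at a random point.
The second is the standard maximum-volume selection of columns.

\begin{lemma}\label{lem_random}
Let $\xi\in\R^d$ have independent coordinates with densities bounded by $\beta$.
Let $f$ be a nonzero complex polynomial of degree at most $r\ge1$ in each variable, and let $0<\delta<1$.
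With probability at least $1-\delta$, $f(\xi)\ne0$ and
\[
 \|\nabla^2\log f(\xi)\|\le32\beta^2r^4d^5/\delta^2 .
\]
\end{lemma}
\begin{proof}See \ref{app_random}.\end{proof}

\begin{lemma}\label{lem_columns}
Every $X\in\C^{s\times q}$ of rank $s$ has an $s\times s$ column submatrix $X_J$ with
$\smin(X)\le q\,\smin(X_J)$.
Every $s\times s$ column submatrix satisfies $\smin(X_J)\le\smin(X)$.
\end{lemma}
\begin{proof}See \ref{app_columns}.\end{proof}

\subsection{Arbitrary Frequency Sets}

\begin{theorem}[$m$-th root law]\label{thm_law}
Suppose Assumption~\ref{as_nodes} holds.

\emph{(a)} Under Assumption~\ref{as_random}, for every $0<\delta<1$, with probability at least $1-\delta$,
\begin{equation}\label{eq_main}
 \smin(U\odot V_L)\ge\sigma_\star:=\frac{\delta^2}{200\,\beta^2M\,m^5q^{13}}\;\smin(V_{mL})^{1/m}.
\end{equation}

\emph{(b)} If the nodes are at least $\Delta\in(0,2]$ apart, every $U\in\C^{m\times q}$ satisfies
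\begin{equation}\label{eq_converse}
 \smin(U\odot V_L)\le\frac{4Mq^{7/2}}{\Delta}\;\smin(V_{mL})^{1/m}.
\end{equation}
For $T$-th roots of unity with $T\ge2$, one may take $\Delta=4/T$.
\end{theorem}

\begin{proof}
Put $s=mL$.

(a) Apply Lemma~\ref{lem_columns} to $V_s$.
It gives a set $J$ of $s$ nodes, independent of $U$, with $\|(V_s)_J^{-1}\|\le q/\smin(V_s)$.

The polynomial $\det K_J$ in the entries of $U$ is not zero.
Indeed, assign each coordinate vector of $\C^m$ as the amplitude of $L$ nodes in $J$.
After a permutation, $K_J$ is then block diagonal with invertible Vandermonde blocks.
Thus $f(\xi)=\det K_J$ is a nonzero polynomial of degree at most $s$ in $mq$ variables.
Its logarithmic Hessian equals $Q\tr(\nabla^2\log\det K_J)Q$, where the middle factor is taken with respect to $U$.
Since $Q$ is unitary, the two Hessians have the same norm $\eta$.
By Lemma~\ref{lem_random}, with probability at least $1-\delta$ the matrix $K_J$ is invertible and
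\[
 \eta\le32\beta^2m^5q^9/\delta^2 .
\]

On this event, apply Section~\ref{sec_theory} to $K_J$.
Lemma~\ref{lem_hessian} gives $h_{ij}\le\eta$ for all $i,j\in J$.
By \eqref{eq_cardinal}, $1\le|u_j|^2h_{jj}$, so $1/\mu\le M\eta$.
Hence $\Lambda\le2s^2M\eta$, and \eqref{eq_upper} yields
\[
 \|K_J^{-1}\|\le2e\,q^{7/2}M\eta\;\smin(V_s)^{-1/m}.
\]
Since $\smin(K)\ge\smin(K_J)$ and $64e<200$, this proves \eqref{eq_main}.

(b) There is nothing to prove if $K$ has rank less than $s$.
Otherwise apply Lemma~\ref{lem_columns} to $K$, and then \eqref{eq_lower} to the resulting $K_J$:
\[
 \smin(K)\le q\,\smin(K_J)\le\frac{4Mq^{7/2}}{\Delta}\,\smin\big((V_s)_J\big)^{1/m}.
\]
Now use $\smin((V_s)_J)\le\smin(V_s)$.
The last assertion follows from $2\sin(\pi/T)\ge4/T$.
\end{proof}

\begin{remark}
Part (b) must depend on $\Delta$ in some way.
For $L=1$ and $U=I_m$ with $m\ge2$, its left side is $1$, while $\smin(V_m)$ tends to zero as the nodes merge.
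Part (a) has no such dependence beyond $\smin(V_{mL})$ itself.
\end{remark}

\subsection{The Shortest Aperiodic Experiment}
An input record is PE of order $L$ when its block Hankel matrix of depth $L$ has full row rank \cite{Willems}.
This requires at least $(m+1)L-1$ samples, and at that length the matrix is square.

\begin{theorem}\label{thm_hankel}
Put $T=(m+1)L$.
Let all entries of $u(0),\dots,u(T-2)\in\R^m$ be independent, with densities bounded by $\beta$.
Put $M_u=\max_k|u(k)|$ and
\[
 H=[u(k+l)]_{0\le l<L,\ 0\le k<mL}\in\R^{mL\times mL}.
\]
For every $0<\delta<1$, with probability at least $1-\delta$,
\[
 \smin(H)\ge\frac{\delta^2}{500\,\beta^2M_u\,T^{13}} .
\]
\end{theorem}

\begin{proof}
Let $\xi$ list the entries of the record.
The polynomial $\det H$ is homogeneous of degree $mL$ in $\xi$, and it has degree at most $L$ in each entry.
It is not zero: unit pulses in channel $a$ at time $aL-1$, for $a=1,\dots,m$, make $H$ a permutation matrix.
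By Lemma~\ref{lem_random}, with probability at least $1-\delta$ the matrix $H$ is invertible and
\[
 \eta:=\|\nabla^2\log\det H\|\le32\beta^2L^4(mT)^5/\delta^2\le32\beta^2T^{10}/\delta^2 .
\]
Fix such a record.
Homogeneity gives $\xi\tr(\nabla^2\log\det H)\xi=-mL$, and therefore $TM_u^2\eta\ge1$.

Now embed the record in a $T$-periodic signal $\tilde u$ with $m+1$ channels:
\[
 \tilde u(k)=(u(k),0)\quad(0\le k\le T-2),\qquad \tilde u(T-1)=(0,TM_u).
\]
After its rows are reordered, the $T\times T$ matrix $\tilde H=[\tilde u(k+l)]_{0\le l<L,\ 0\le k<T}$ has the form
\begin{equation}\label{eq_block}
 \begin{bmatrix}H&*\\0&TM_uI_L\end{bmatrix}.
\end{equation}
Hence $\|H^{-1}\|\le\|\tilde H^{-1}\|$.
Let $z_1,\dots,z_T$ be all the $T$-th roots of unity, and put $\tilde u_j=T^{-1/2}\sum_{k=0}^{T-1}\tilde u(k)z_j^{-k}$.
Up to the order of rows, $\tilde H$ equals $\tilde K=\tilde U\odot V_L$ times a unitary Fourier matrix.
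We apply Corollary~\ref{cor_square} to $\tilde K$, with $m+1$ in place of $m$ and $s=T$.

The last coordinate of $\tilde u_j$ has modulus $\sqrt T M_u$, and the first $m$ coordinates have norm at most $\sqrt T M_u$.
Thus
\[
 M\le\sqrt{2T}\,M_u,\qquad 1/\mu\le1/(\sqrt T M_u)\le\sqrt T M_u\eta .
\]
Let $a_j^\circ$ consist of the first $m$ coordinates of the cardinal polynomial $a_j$.
For $i\ne j$, the relation $\tilde u_i\tr a_j(z_i)=0$ shows that $|a_j(z_i)|\le\sqrt2\,|a_j^\circ(z_i)|$.

Keep the last channel fixed and let the other $m$ channels vary over a whole period.
By \eqref{eq_block}, $\det\tilde K$ is a constant multiple of $\det H$.
The passage from samples to amplitudes is unitary, so Lemma~\ref{lem_hessian}, restricted to these channels, gives $|a_j^\circ(z_i)|\,|a_i^\circ(z_j)|\le\eta$.
It follows that $h\le2\eta$ and $\Lambda\le4\sqrt2\,T^{5/2}M_u\eta$.
Since $\|V_T^{-1}\|\le1$, inequality \eqref{eq_upper} gives
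\[
 \|H^{-1}\|\le4\sqrt2\,e\,T^3M_u\eta\le500\,\beta^2M_uT^{13}/\delta^2 .\qedhere
\]
\end{proof}

\begin{remark}
For $m=1$, a polynomial bound can also be approached through \cite{Rump,Demmel}, so the new case is $m\ge2$.
Rounding every entry by at most $\epsilon$ changes $\smin(H)$ by at most $mL\epsilon$.
For uniform noise on $[-1,1]$, the theorem therefore survives quantization to $O(\log(T/\delta))$ bits, with half the lower bound.
\end{remark}

\section{Finite-sample Analysis}\label{sec_sample}
This section addresses Problem~\ref{pr_sample}.
As in \cite{You}, put $L=n+\bar n$.
Let $\mathcal B\subset\C^{(m+p)\bar n}$ be the complex span of the noise-free input-output trajectories of length $\bar n$.
By observability it has dimension $r=m\bar n+n$.
Because $\bar n>n$, it determines the plant up to similarity.
The following procedure uses the data matrices of \cite{You} in complex form, with one singular value decomposition in place of the projection step.

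\begin{algo}[estimate $n$ and $\mathcal B$]\label{algo}\leavevmode
\begin{enumerate}
 \item Compute $\hat u_j=N^{-1}\sum_{k<N}u^{\rm m}(k)z_j^{-k}$ and $\hat y_j=N^{-1}\sum_{k<N}y^{\rm m}(k)z_j^{-k}$ for $j=1,\dots,q$.
 \item Form the matrix $\hat Z$ whose $j$-th column stacks the vectors $z_j^l(\hat u_j,\hat y_j)$ for $0\le l<\bar n$.
 \item Let $\hat r$ be the number of singular values of $\hat Z$ above $e_N=\varsigma\sqrt{\bar nq(m+p)/(\delta N)}$.
 \item Return $\hat n=\hat r-m\bar n$ and the span $\hat{\mathcal B}$ of the first $\hat r$ left singular vectors.
\end{enumerate}
\end{algo}

The plant enters the analysis through one constant.
Let $\chi(z)=\det(zI-A)$, and let $P(z)$ stack the blocks $z^l\chi(z)\left[\begin{smallmatrix}I\\G(z)\end{smallmatrix}\right]$ for $0\le l<\bar n$.
This is a matrix polynomial of degree less than $L$.
Define its coefficient matrix $\mathbf P$ and the constant $\gamma$ by
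\[
 P(z)v=\mathbf P\big(v\otimes(1,z,\dots,z^{L-1})\tr\big),\qquad \gamma=\sigma_r(\mathbf P)/\|\chi\|_\infty .
\]
The constant $\gamma$ depends only on the plant and $\bar n$.
Separating a plant constant from the excitation level in this way follows the robust fundamental lemma \cite{Coulson,Berberich}.

\begin{theorem}\label{thm_sample}
Let $L=n+\bar n$.

\emph{(a)} Suppose Assumptions~\ref{as_nodes}--\ref{as_data} hold, and let $0<\epsilon,\delta<1$.
Then $\gamma>0$, and the following holds with probability at least $1-2\delta$.
If
\begin{equation}\label{eq_samples}
 N\ge\frac{4\varsigma^2\bar nq(m+p)}{\delta\,\gamma^2\epsilon^2\,\sigma_\star^2},
\end{equation}
with $\sigma_\star$ from \eqref{eq_main}, then Algorithm~\ref{algo} returns $\hat n=n$, and the sine of the largest principal angle between $\hat{\mathcal B}$ and $\mathcal B$ is at most $\epsilon$.

\emph{(b)} Let $\bar n>n\ge1$, and fix any real input \eqref{eq_input} with $q\ge mL$ and $\smin(K)>0$.
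Suppose that the input is known exactly, that the only noise is white Gaussian output noise of variance $\varsigma^2$, and that $N$ steady-state samples are taken over whole periods.
There are stable real single-output plants $G_1,G_2$, of orders at most $n$ and $\bar n-1$, such that
\[
 \|G_1-G_2\|_2\ge\frac{\varsigma\,\smin(V_{mL})^{-1/m}}{3MTq^{7/2}\sqrt N},
\]
and every test between them fails with probability at least $0.3$ under one of the two.
\end{theorem}

\begin{proof}
(a) We first show that $\mathbf P$ has range $\mathcal B$.
The range is spanned by the trajectories with input $vz^k$ and initial state $(zI-A)^{-1}Bv$.
Suppose that a linear functional of the initial state and the input window annihilates all of them.
Then $\zeta\tr(zI-A)^{-1}B+\sum_{l<\bar n}\alpha_l\tr z^l$ vanishes identically.
The polynomial part gives $\alpha_l=0$, and controllability gives $\zeta=0$.
So these trajectories span $\mathcal B$, and $\gamma>0$.

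The noise-free version $Z$ of $\hat Z$ satisfies $Z\operatorname{diag}(\chi(z_j))=\mathbf PK$.
On the event \eqref{eq_main}, it therefore has range $\mathcal B$, and $\sigma_r(Z)\ge\gamma\sigma_\star$.
The error in each pair $(\hat u_j,\hat y_j)$ has mean square at most $(m+p)\varsigma^2/N$.
Markov's inequality, applied to the squared Frobenius norm, gives $\|\hat Z-Z\|\le e_N$ with probability at least $1-\delta$.

Suppose both events occur and \eqref{eq_samples} holds.
Then $2e_N\le\epsilon\sigma_r(Z)$, so $\sigma_r(\hat Z)>e_N\ge\sigma_{r+1}(\hat Z)$, where a missing singular value is read as zero.
Hence $\hat r=r$.
If $\hat\Pi$ is the orthogonal projector onto $\hat{\mathcal B}$, then $\|(I-\hat\Pi)Z\|\le2e_N$.
The sine of the largest angle is thus at most $2e_N/\sigma_r(Z)\le\epsilon$.

(b) The matrix $KK^*$ is real.
Hence there is a real vector polynomial $a$ of degree less than $L$ with
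\[
 \sum_j|a(z_j)\tr u_j|^2=\smin(K)^2\|a\|_2^2,\qquad \|a\|_2=\frac{\varsigma}{2\sqrt N\,\smin(K)} .
\]
The polynomials $\chi_1=z^n$ and $\chi_2=z^{\bar n-1}-1/2$ are stable and coprime, and $1/2\le|\chi_1\chi_2|\le3/2$ on the unit circle.
Partial fractions give $a\tr/(\chi_1\chi_2)=G_1-G_2$, with proper real rows $G_i$ having denominators $\chi_i$.
Then $\|G_1-G_2\|_2\ge\varsigma/(3\sqrt N\smin(K))$, and \eqref{eq_converse} gives the stated bound.
The two mean output records differ by at most $2\sqrt N\smin(K)\|a\|_2=\varsigma$ in Euclidean norm.
Every test therefore has average error probability at least $\mathbb P(\mathcal N(0,1)>1/2)>0.3$.
\end{proof}

\begin{remark}
The two parts use different measures of error, and $\gamma$ can be exponentially small in $n$ for some plants.
Theorem~\ref{thm_sample} is therefore not a minimax statement over plants.
What the two parts share is the cost of the frequency set, which is $\smin(V_{mL})^{-2/m}$ in both.
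\end{remark}

\section{Examples}\label{sec_examples}
In this section, $U_0=0$ and $\xi$ is standard Gaussian.
Then $\beta<1$, and $M^2\le|\xi|^2\le mq/\delta$ with probability at least $1-\delta$.
For nodes that are at least $\Delta\in(0,1]$ apart, Theorem~\ref{thm_law} gives, with probability at least $1-2\delta$,
\begin{equation}\label{eq_log}
 \log\smin(K)=\frac1m\log\smin(V_{mL})+O\Big(\log\frac{2q}{\delta\Delta}\Big).
\end{equation}
The implied constant is absolute.

\subsection{Periodic White Noise}
Let all $q=T\ge mL$ lines be used.
Then $\smin(V_{mL})=\sqrt T$, so $\smin(K)\ge(\delta/T)^{O(1)}$.
This holds for every number of inputs, down to the period $T=mL$ below which the rank condition fails.
For this input, the sample size \eqref{eq_samples} is polynomial in $T$, $p$, $\varsigma$, $1/\gamma$, $1/\epsilon$ and $1/\delta$.

\subsection{Band-limited Excitation}
Let the nodes be $q=mL<T$ consecutive $T$-th roots of unity, so that they fill the fraction $\alpha=q/T$ of the circle.
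Then, with probability at least $1-2\delta$,
\begin{equation}\label{eq_band}
 \log\smin(K)=-c(\alpha)L+O\big(\log(T/\delta)\big),\qquad
 c(\alpha)=\frac{2}{\pi\alpha}\int_0^{\pi\alpha/2}\log\cot t\,dt .
\end{equation}
By \eqref{eq_log}, only a scalar Fourier submatrix has to be estimated.
Such matrices are well studied \cite{Barnett,ShahUrschel}, and the short calculation is included for completeness.

Inequality \eqref{eq_bernstein} holds for every $j$, and $\|\Omega\|_2\le2|\Omega'(z_j)|\,\|\ell_j\|_2$.
Since $\deg\Omega<T$, the norms $\|\Omega\|_2$ and $\|\Omega\|_\infty$ and the maximum of $|\Omega|$ over the $T$-th roots of unity differ by factors of at most $\sqrt T$.
Thus, up to a fixed power of $T$,
\[
 \|V_q^{-1}\|\approx\max_{z^T=1}|\Omega(z)|\Big/\min_j|\Omega'(z_j)| .
\]
The numerator and the denominator are products of chord lengths $2|\sin(\pi k/T)|$ over $q$ consecutive integers $k$, with $k=0$ omitted in the denominator.
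The maximum occurs when the run is centered as nearly as possible at $T/2$, and the minimum when it is centered at $0$.
The logarithm of the ratio is therefore $2\sum_{1\le k<q/2}\log\cot(\pi k/T)+O(\log T)$.
The summand is monotone, so comparison with the integral gives $qc(\alpha)+O(\log T)$.
This proves \eqref{eq_band}.

The exponential cost per lag depends on the bandwidth and not on the number of inputs.
For a band reaching $0.4\pi$, which is the range of the chirp in \cite{You}, it is $c(0.4)\approx1.42$.

\subsection{Block Krylov Matrices}
Let $S$ be a real symmetric matrix of size $q=mL$, with distinct eigenvalues $z_j\in[-1,1]$.
Let $X$ be a standard Gaussian $q\times m$ matrix.
In an orthonormal eigenbasis of $S$, the matrix $[X\ \ SX\ \cdots\ S^{L-1}X]$ is $K\tr$ up to the order of columns, with $Q=I$.
So \eqref{eq_log} also applies to the square matrices studied in \cite{Chen}.
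It determines their least singular value from both sides, up to a fixed power of $2q/(\delta\Delta)$ whose exponent does not grow with $L$.

\section{Conclusion}\label{sec_conclusion}
The almost-sure rank condition of invariant-subspace identification has a quantitative form on every frequency set.
Up to polynomial factors, a random $m$-input signal with independent coefficients of bounded density attains the $m$-th root of a scalar Vandermonde level, and no signal of the same amplitude on those lines does better.
In particular, neither the shortest period nor the shortest aperiodic record causes exponential ill-conditioning of the excitation matrix for such noise.

The true polynomial exponents remain to be found.
Binary inputs and real random-phase multi-sines of constant amplitude do not satisfy Assumption~\ref{as_random} and are not covered.
Theorem~\ref{thm_root} still applies to them whenever the square matrix is invertible, and it reduces their analysis to bounding the products $h_{ij}$.

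\appendix

\section{Proof of Lemma \ref{lem_random}}\label{app_random}
Let $g$ be a complex polynomial in one variable, of degree at most $r$.
Let $\theta$ be a real random variable with density bounded by $\beta$.
We claim that for every $t>0$,
\begin{equation}\label{eq_onevariable}
 \mathbb P\big(|g'(\theta)|>t|g(\theta)|\big)\le2\beta r^2/t .
\end{equation}
This is clear if $g$ is constant, including $g=0$.
Otherwise $g'(\theta)/g(\theta)=\sum_k(\theta-\lambda_k)^{-1}$, where the $\lambda_k$ are the roots.
The event then forces $\theta$ to lie within $r/t$ of one of at most $r$ roots, which proves \eqref{eq_onevariable}.

Condition on all coordinates of $\xi$ except the $k$-th, and apply \eqref{eq_onevariable} to $f$ and to each $\partial_lf$.
Over all $k$ and $l$ there are $d+d^2\le2d^2$ events.
With $t=4\beta r^2d^2/\delta$, it follows that with probability at least $1-\delta$,
\[
 |\partial_kf|\le t|f|,\qquad|\partial_k\partial_lf|\le t|\partial_lf|\le t^2|f|\qquad\text{for all }k,l .
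\]
Also $f(\xi)\ne0$ almost surely, because the real zero set of $f$ has Lebesgue measure zero.
Every entry of $\nabla^2\log f(\xi)$ then has modulus at most $2t^2$.
Its norm is at most $2dt^2=32\beta^2r^4d^5/\delta^2$. \qed

\section{Proof of Lemma \ref{lem_columns}}\label{app_columns}
Choose $J$ to maximize $|\det X_J|$, and write $X=X_JY$.
By Cramer's rule, each entry of $Y$ has modulus at most $1$, so $\|Y\|\le\sqrt{sq}\le q$.
Hence $|\xi^*X|\le q|\xi^*X_J|$ for every vector $\xi$, which gives the first assertion.
The second follows from $|\xi^*X_J|\le|\xi^*X|$, which holds for every $J$. \qed

\end{document}
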